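# Scheduling Policies and Deadlocks in Wireless Federated Learning When Converged Cells Fall Silent

Claude

*Autonomous unpublished manuscript*

**Abstract**—When every cell of a wireless network runs its own federated learning (FL) task, a cell that has converged stops transmitting and relieves its neighbors of interference. This paper asks how long a typical cell then needs to train. The Poisson–Voronoi uplink of Yang, Liu, Quek, and Poor is analyzed with static nodes, in the interference-limited regime, and without approximating the interferer locations. Under random scheduling (RS) and proportional fair (PF) scheduling, the training time satisfies

$$-\log \mathbb P(T>t)\sim \frac{2\log t\,\log\log t}{\log (K(1+\theta))},$$

where $K$ is the number of devices per cell and $\theta$ is the decoding threshold. All moments are therefore finite, whereas the mean is infinite if cells never stop. Under round robin (RR), two cells can keep each other from finishing, and the tail lies between $ct^{-6/\alpha}$ and $t^{-4/\alpha+o(1)}$, where $\alpha$ is the path loss exponent. This separation holds at every threshold. No fixed ordering of the devices removes it, but reshuffling once per cycle does. The best tail constant over all fully loaded policies is also determined.

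## I. Introduction

In federated learning (FL), an access point (AP) fits a model to data that remain on its user equipments (UEs) [1]. The updates travel over a shared uplink, so only a few UEs can be scheduled in a round, and their packets compete with those of other cells. Yang, Liu, Quek, and Poor [2] studied a Poisson network in which every AP trains its own model. They compared random scheduling (RS), round robin (RR), and proportional fair (PF) scheduling through a spatially averaged success probability. Their bounds favor RR at low decoding thresholds and never rank it below RS.

In that model, the interference comes from other training tasks, and those tasks end. A badly placed cell may only have to wait until its neighbors converge, unless they are also waiting for it. We ask how quickly such a network empties, and whether the scheduling policy matters.

Earlier work falls into two groups. The first keeps the interferers on indefinitely. It includes analyses of cellular FL [2]–[4] and the theory of local delay and meta distributions, where static geometry can make mean delays infinite [5], [6]. For the uplink, the latter theory approximates the interferers by a Poisson process [7]. Randomized access is known to reduce the temporal correlation of interference [8]. The second group lets transmitters become idle. It includes queueing comparisons of RS and RR [9], [10], spatial birth–death networks [11], and worst-case scheduling of finitely many links [12], [13]. To our knowledge, the tail of the completion time has not been determined for a cellular network that empties. FL also adds a coupling of its own: while an AP waits for one UE, its other UEs keep transmitting.

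### A. Approach and Summary of Contributions

We reduce long training times to *deadlocks*, which are sets of cells that jam one another. Under randomized scheduling, a deadlock requires many elongated Voronoi cells close together. This is a convex position event, and we bound it with a theorem of Valtr [14]. Its cost, $m^{-2m}$ for $m$ cells, is familiar from cells with many sides [15], [16]. We also borrow length classes from [12] and the idea of descending chains from [17]. The contributions are the following.

- We find the exact logarithmic tail of the training time under RS, PF, and reshuffled RR.
- We show that RR has a polynomial tail at every threshold, with index between $4/\alpha$ and $6/\alpha$. We do not determine the index within this range.
- We show that no fixed RR ordering avoids a polynomial lower bound, even with full knowledge of the geometry.
- We show that the best tail constant of a fully loaded policy is $2/\log(1+\theta)$. It is approached by giving almost all of one subchannel to the farthest UE.

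Section II gives the model and Section III introduces deadlocks. Section IV states the results, Section V evaluates them, and Section VI concludes.

## II. System Model

### A. Network Structure and Propagation Channel

The APs form a homogeneous Poisson process $\Phi$ in the plane, whose density we scale to one. Given $\Phi$, AP $x$ has UEs $u_{x,1},\dots,u_{x,K}$, independent and uniform in its Voronoi cell $V_x$. These positions, called the *geometry*, do not change. Write $r_{x,k}=|u_{x,k}-x|$, and call $\rho_x=\max_k r_{x,k}$ the *reach* of $x$. Every UE is closest to its own AP, so for $z\ne x$,

$$|u_{z,l}-x|\ge r_{z,l},\qquad |u_{z,l}-x|\ge |z-x|/2. \tag{1}$$

All cells share $N$ subchannels, and $G=K/N\ge2$ is an integer. Transmit powers are equal and the path loss exponent is $\alpha>2$. Power gains are unit-mean exponential variables, independent across UE–AP pairs and rounds. An update is decoded when its signal-to-interference ratio (SIR) exceeds $\theta>0$. Thermal noise is neglected, and the downlink is error free.

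### B. Federated Learning

Cell $x$ is active in rounds $1,\dots,T_x$ and silent afterwards. All APs use the same stopping rule, based on their own task (an i.i.d. mark) and the packets they have decoded. A *sweep* ends as soon as every UE of the cell has been decoded since the previous sweep ended.

**Assumption 1.** *There is a constant $L$ such that each cell stops no earlier than the end of its first sweep and no later than the end of its $L$-th sweep.*

For example, suppose the AP takes one full gradient step per sweep on a smooth, strongly convex objective with condition number at most $\kappa$. Then $L=\lceil\kappa\log\Delta\rceil$ sweeps reduce the optimality gap by a factor $\Delta$. Nothing else about the learning algorithm is used.

We study $\bar F(t)=\mathbb P^o(T_o>t)$, where the Palm measure $\mathbb P^o$ adds a typical AP at the origin $o$.

### C. Scheduling Policies

Rounds are grouped into *cycles* of length $G$. A cycle offers $K$ *resources*, each consisting of a round and a subchannel. The first three policies below are those of [2], with the subchannel assignment made explicit.

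- *Random Scheduling (RS):* in each round, the subchannels go to $N$ distinct UEs chosen uniformly.
- *Round Robin (RR):* UE $k$ uses resource $k$ in every cycle.
- *Proportional Fair (PF):* the $N$ UEs with the largest current fading gains to their AP take the subchannels in uniformly random order.
- *Shuffled Round Robin (SR):* UEs are matched to resources by a new uniform permutation in every cycle.

Random choices are independent across cells. Schedules and gains are drawn for silent cells too, although they are not used.

## III. Parameter Updates and Deadlocks

Throughout this section the geometry is fixed, and probabilities are conditional on it.

### A. Parameter Updates

Let $\varphi_{x,k}(u)=(1+\theta r_{x,k}^\alpha|u-x|^{-\alpha})^{-1}$. For a set $S$ of APs, define

$$p_{x,k}(S)=\begin{cases}\displaystyle\prod_{z\in S\setminus\{x\}}\varphi_{x,k}(u_{z,k}), & \text{under RR},\\[3mm] \displaystyle\prod_{z\in S\setminus\{x\}}\frac1K\sum_{l=1}^K\varphi_{x,k}(u_{z,l}), & \text{under RS, PF, SR}.\end{cases} \tag{2}$$

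Let $E_s(S)$ be the event that UE $(x,k)$ is scheduled in round $s$ and would be decoded if the interfering cells were exactly $S\setminus\{x\}$. This event shrinks as $S$ grows.

**Lemma 1.** *For every $s$, $\mathbb P(E_s(S))\le p_{x,k}(S)$. In each cycle, independently of other cycles, some $E_s(S)$ occurs with probability at least $p_{x,k}(S)/G$.*

*Proof:* The UE's gain $h$ and its cell's schedule are independent of the other schedules and of the cross-cell gains. Under RS, PF, and SR, the interference $I$ has the same law on each subchannel, and $\mathbb E\exp(-\theta r_{x,k}^\alpha I)=p_{x,k}(S)$. Moreover,

$$e^{-y}/G\le \mathbb P(\text{scheduled},\,h>y)\le e^{-y}.$$

For PF, the left inequality holds because the selection probability increases with $h$. Set $y=\theta r_{x,k}^\alpha I$ and average. Under RR, the probability equals $p_{x,k}(S)$ in the UE's own round and is zero otherwise. ∎

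### B. Deadlocks

Cell $x$ is *$q$-jammed by $S$* if $\min_k p_{x,k}(S)\le q$. A finite nonempty set $S$ is a *$q$-deadlock* if each of its cells is $q$-jammed by $S$.

Given a bounded window $W$, start from $\Phi$ and repeatedly delete an AP of $W$ that is not $q$-jammed by the remaining set. Call the final set $\mathcal C$ the *core*. Every cell of $\mathcal C\cap W$ is $q$-jammed by $\mathcal C$.

**Lemma 2.** *(a) If $S$ is a $1/(2t|S|)$-deadlock, then with probability at least $1/2$, $T_x>t$ for all $x\in S$.*

*(b) Let $W$ contain at most $n$ APs, and let $j\ge1$ be an integer. With probability at least $1-nLKe^{-jq/G}$, every cell outside the core stops by round $nLGj$.*

*Proof:* (a) The first cell of $S$ to stop must decode its jammed UE while all of $S$ is active. Apply Lemma 1 and a union bound over cells and rounds.

(b) Give each deleted cell, in order of deletion, $L$ consecutive blocks of $j$ cycles. Let $S$ be the set remaining just before its deletion. With the stated probability, every UE of every deleted cell has an occurrence of $E_s(S)$ in each of that cell's blocks. By induction, the cells deleted earlier are already silent, so these occurrences are actual decodings unless the cell has stopped. Assumption 1 makes the cell stop by the end of its last block. ∎

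## IV. Convergence Analysis

Limits are taken as $t\to\infty$ with $\alpha,\theta,K,N,L$ fixed. Positive constants $c,C$ may depend on these and on other fixed parameters. The longer proofs are in the appendix.

### A. Preliminaries

Call AP $x$ *$r$-long* if $V_x$ contains a point at distance at least $r$ from $x$. This property depends only on $\Phi$, and it holds whenever $\rho_x\ge r$. The next lemma shows that long cells rarely crowd together.

**Lemma 3.** *Let $A,n\ge1$ be integers and let $Q$ be a square of side $Ar$. There is a deterministic family of $n$-point subsets of $Q$, called admissible, that includes every set of $n$ $r$-long APs in $Q$. The expected number of admissible subsets of $\Phi$ is at most*

$$\left(C_0A^6r^2/n^3\right)^n,$$

*where $C_0$ is an absolute constant.*

*Proof:* See Appendix A. ∎

Next we localize the problem. Fix $\eta\in(0,1/4)$ and set

$$\Lambda=\log t,\quad R=\sqrt\Lambda\log\Lambda,\quad D=\Lambda^{\alpha/(\alpha-2)},\quad w=\Lambda^3D,\quad q=t^{-1+\eta}.$$

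Form the core with this $q$ and the disc $W=B(o,w)$. Call the geometry *regular* if $B(o,w+1)$ contains at most $4w^2$ APs and every AP $x\in W$ satisfies

$$e^{-\Lambda^2}\le r_{x,k}\le R\ \text{ for all }k,\qquad \sum_{z\in\Phi:\,|z-x|>D}\theta\left(\frac{2R}{|z-x|}\right)^\alpha\le1. \tag{3}$$

By (1) and (3), the cells farther than $D$ from such an $x$ together contribute a factor of at least $1/e$ to (2).

**Lemma 4.** *For the stationary network, let $\mathcal B_t$ be the event that the geometry is regular and the core meets $[0,1]^2$. Then*

$$\bar F(t)\le\Lambda^2\,\mathbb P(\mathcal B_t)+e^{-c\Lambda\log^2\Lambda}$$

*for all large $t$.*

*Proof:* See Appendix B. ∎

### B. Analysis

*1) Randomized Policies:* Consider the active cell of smallest reach in a neighborhood. By (1), each nearby active cell has a UE that is no closer to this AP than its own UEs are. Randomization selects that UE with probability $1/K$, so each neighbor costs at most a factor $K(1+\theta)$. A delay of $t$ therefore requires about $\log t/\log(K(1+\theta))$ long cells, and this count is sharp.

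**Theorem 1.** *Under RS, PF, and SR, for every $\theta>0$ and $\alpha>2$,*

$$\lim_{t\to\infty}\frac{-\log\bar F(t)}{\log t\,\log\log t}=\frac{2}{\log(K(1+\theta))}.$$

*In particular, all moments of the training time are finite.*

*Proof:* See Appendix C. ∎

*2) Round Robin Policy:* Under RR, a UE meets the same interferers in every cycle. Suppose two APs are close together, and each has one near and one far UE. If each far UE shares its resource with the other cell's near UE, the two cells form a deadlock.

**Theorem 2.** *Under RR, for every $\theta>0$ and $\alpha>2$,*

$$c_0(\theta/t)^{6/\alpha}\le\bar F(t)\le t^{-4/\alpha+o(1)}.$$

*The lower bound holds for all $t\ge2^\alpha\theta$, with an absolute constant $c_0>0$.*

*Proof:* See Appendix D. ∎

**Remark 1.** *Under RR, the mean training time is finite for $\alpha<4$ and infinite for $\alpha\ge6$. The second moment is infinite for $\alpha\ge3$, however low the threshold.*

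**Remark 2.** *The advantage of RR found in [2] is that every UE gets a turn in each cycle. SR keeps this property and has the tail constant of RS. The channel information used by PF does not improve that constant.*

### C. Special Cases

We consider three variations: a) cells that never stop, b) RR with an optimized ordering, and c) arbitrary fully loaded policies. The first is a baseline, in which $T_x$ still denotes the end of training.

**Corollary 1.** *If converged cells keep transmitting, then $\bar F(t)\ge t^{-2/\alpha-o(1)}$ under all four policies. The mean training time is then infinite.*

The remaining two results again let converged cells fall silent.

**Corollary 2.** *Suppose each cell uses a time-invariant matching of UEs to resources, chosen as any measurable function of the whole geometry. Then $\bar F(t)\ge ct^{-(2K+8)/\alpha}$ for large $t$.*

Call a policy *fully loaded* if every active cell fills all subchannels in every round. Its decisions may use the geometry, the past, and the current in-cell gains, but not the current cross-cell gains. One example is *farthest first* with parameter $\nu\in(0,1)$. In each round, a cell uses RS with probability $\nu$. Otherwise, it puts its farthest UE on subchannel 1 and fills the other subchannels at random.

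**Corollary 3.** *Every fully loaded policy satisfies*

$$\limsup_{t\to\infty}\frac{-\log\bar F(t)}{\log t\,\log\log t}\le\frac2{\log(1+\theta)}.$$

*For farthest first, the corresponding lower limit is at least $2/\log\frac{1+\theta}{1-\nu}$. Hence the bound is the best possible.*

*Proof of Corollaries 1–3:* See Appendix E. ∎

## V. Numerical Results

We evaluate the formulas at the parameters $K=100$ and $\alpha=3.8$ of [2]. The RR tail index lies between $1.05$ and $1.58$ at every threshold, so the training time has finite mean and infinite variance. The other policies have the following coefficients of $\log t\log\log t$.

| Threshold $\theta$ | RS, PF, SR | Supremum over fully loaded policies |
|---|---|---|
| −25 dB | 0.43 | 633 |
| 0 dB | 0.38 | 2.89 |
| 15 dB | 0.25 | 0.57 |

These values describe rare cells as $t\to\infty$. They are not simulation results, and they do not rank the policies for the median cell.

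## VI. Conclusion

When converged cells fall silent, RS, PF, and SR give a training time with all moments finite and an explicit logarithmic tail. A fixed RR ordering leaves two-cell deadlocks and a polynomial tail. We conjecture that these pairs dominate, so that the RR index is $6/\alpha$. Thermal noise and power control lie outside the present analysis.

## Appendix

We use the multivariate Mecke formula [18, Ch. 4]: for symmetric $f\ge0$, the expected sum of $f$ over the $n$-point subsets of $\Phi$ is $\frac1{n!}\int f$.

### A. Proof of Lemma 3

Divide $Q$ into $16A^2$ subsquares of side $r/4$. A *type* consists of a subsquare and one of the four lines parallel to its sides at distance $r/2$ from its center. There are $J=64A^2$ types. The cell of an $r$-long AP contains a segment of length $r$ starting at the AP. Since $r/\sqrt2-r/8>r/2$, this segment meets one of the four lines of the AP's subsquare. Assign the AP such a type.

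For a given type, choose coordinates $(a,b)$ in which the line is $b=0$ and the subsquare is $|a|\le r/8$, $3r/8\le b\le5r/8$. Lift $(a,b)$ to $(a,h)$ with $h=a^2+b^2$. An AP whose cell contains $(s,0)$ minimizes $h-2sa$ among all APs. Hence the lifts of the APs of one type are in convex position, meaning that all lie on the boundary of their convex hull. Call a set admissible if it can be split among the types with this property.

Valtr [14] proved that $i$ independent uniform points in a parallelogram are in convex position with probability

$$\left(\binom{2i-2}{i-1}\Big/i!\right)^2\le\frac{16^i}{(i!)^2}.$$

The lift maps the subsquare injectively into a rectangle of area $r^3/4$, and $da\,db\le\frac4{3r}\,da\,dh$. Thus the ordered $i$-tuples of one type whose lifts are in convex position have measure at most $(6r^2)^i/(i!)^2$. By the Mecke formula, the expected number of admissible sets is at most

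$$\sum_{n_1+\dots+n_J=n}\ \prod_{j=1}^J\frac{(6r^2)^{n_j}}{(n_j!)^3}\le(6r^2)^n\left(\frac{J^n}{n!}\right)^3.$$

The inequality $n!\ge(n/e)^n$ completes the proof.

### B. Proof of Lemma 4

The bound on the number of APs fails with probability at most $e^{-cw^2}$.

If $o$ is $R$-long, then $V_o$ contains a point $v$ with $|v|=R$, and the open disc $B(v,R)$ contains no AP. This disc contains one of six fixed $60^\circ$ sectors of radius $R$ at $o$. The event therefore has probability at most $6e^{-\pi R^2/6}$.

If no other AP lies within $\sqrt a$ of $o$, then $V_o$ has area at least $\pi a/4$. Hence $\mathbb P^o(r_{o,k}<a)\le\pi a+4a$. Summing these estimates over the APs of $W$ handles the first part of (3).

For $y\in\mathbb Z^2$, let $Y_y=\sum_{z:|z-y|>D/2}(D/(2|z-y|))^\alpha$. Its terms are at most one, so $\mathbb Ee^{Y_y}\le e^{2\mathbb EY_y}\le e^{CD^2}$. Thus $Y_y\le(C+1)D^2$ except with probability $e^{-D^2}$. Take a union bound over the lattice points of $B(o,w+1)$. Comparison with the lattice point nearest to $x$ bounds the sum in (3) by $O(R^\alpha D^{2-\alpha})=o(1)$. Regularity therefore fails with probability at most $e^{-c\Lambda\log^2\Lambda}$.

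For regular geometry, apply Lemma 2(b) with $j=\lfloor t/(4w^2LG)\rfloor$. All cells outside the core stop by round $t$, except with probability $\exp(-t^{\eta/2})$. Finally, let $n_1$ be the number of APs in $[0,1]^2$. By stationarity,

$$\bar F(t)=\mathbb E\,\#\{x\in\Phi\cap[0,1]^2:T_x>t\}\le\Lambda^2\,\mathbb P(\text{such an }x\text{ exists})+\mathbb E[n_1;n_1>\Lambda^2].$$

The last term is $O(e^{-\Lambda^2})$, which proves the lemma.

### C. Proof of Theorem 1

*Upper bound.* Set

$$g=\log\big(K(1+\theta(1+\eta)^\alpha)\big)+\eta,\qquad m=\lfloor(1-2\eta)\Lambda/g\rfloor.$$

Since $\alpha>2$, we can fix an integer $A$ with

$$\sum_{j\ge1}4^j\theta\left(\frac8{2^jA}\right)^\alpha\le\eta. \tag{4}$$

Consider the $O(\Lambda^2)$ radii $r_i=e^{-\Lambda^2}(1+\eta)^i\le R$, $i\ge0$. Let $\mathcal H$ be the event that, for every such radius $r$, every $x\in W$, and every $j\ge0$, the disc $B(x,2^jAr)$ contains fewer than $4^jm$ $r$-long APs.

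For given $r$ and $j$, each of these discs lies in one of at most $9w^2/r^2$ squares of side $3\cdot2^jAr$ centered on $r\mathbb Z^2$. By Lemma 3, the failure probability for this pair is at most

$$\frac{9w^2}{r^2}\left(\frac{Cr^2}{m^3}\right)^{4^jm}\le9w^2\left(\frac{CR^2}{m^3}\right)^{4^jm}.$$

Since $R^2/m^3=\Lambda^{-2+o(1)}$, summation gives

$$\mathbb P(\mathcal H^c)\le\exp\big(-(2+o(1))m\log\Lambda\big). \tag{5}$$

Assume regularity and $\mathcal H$. Say that an AP $x\in W$ has *class* $i$ if $r_i\le\rho_x<(1+\eta)r_i$. We claim that every core AP $x$ with $|x|\le w-D$ has a core AP of lower class within distance $D$.

Suppose not, and let $r=r_i$ for the class $i$ of $x$. Every core AP $z\ne x$ within distance $D$ then has $\rho_z\ge r$, so it is $r$-long. By (1), its farthest UE is at distance at least $r$ from $x$. Its factor in (2) is therefore at least

$$\frac1{K(1+\theta(1+\eta)^\alpha)}.$$

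Use this bound for the fewer than $m$ such APs in $B(x,Ar)$. For those with $2^{j-1}Ar<|z-x|\le2^jAr$, (1) gives a factor of at least $\exp(-\theta(8/(2^jA))^\alpha)$. By (4), these APs together contribute at least $e^{-\eta m}$. Including the cells beyond distance $D$, we obtain, for every $k$ and large $t$,

$$p_{x,k}(\mathcal C)\ge e^{-gm-1}\ge t^{-1+2\eta}/e>q.$$

This contradicts $x\in\mathcal C$ and proves the claim.

Starting from a core AP in $[0,1]^2$, the claim could be applied at least $\Lambda^3/2$ times in succession. There are only $O(\Lambda^2)$ classes, so no such AP exists. Hence $\mathcal B_t\subset\mathcal H^c$. Lemma 4 and (5) give the upper bound on $\bar F$ after letting $\eta\downarrow0$.

*Fences.* The lower bounds need a way to control cell areas. A *fence of scale $r$ about $v$* is present if each of twelve fixed $30^\circ$ sectors of the annulus $5r<|z-v|<6r$ contains an AP.

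A point at distance $y\ge6r$ from $v$ then has squared distance at most $y^2-5(\sqrt3-1)ry<(y-r)^2$ from some fence AP. Hence every AP in $B(v,r)$ has its cell inside $B(v,6r)$. If $B(v,r)$ is occupied and $B(v,5r)$ contains no further APs, these cells also cover $B(v,2r)$.

*Lower bound.* Fix $\varepsilon\in(0,1/4)$. For an integer $m\ge3$, put $r=\sqrt m$ and $s=\varepsilon r$. Use polar coordinates $(y,\psi)$ about $v=(-s,0)$, and define

$$\Gamma_j=\left\{|\psi-2\pi j/m|\le\frac{\pi}{4m}\right\},\qquad Q_j=\Gamma_j\cap\left\{s-\frac{s}{2m^2}\le y\le s\right\}$$

for $0\le j<m$. The AP $z_0=o$ lies in $Q_0$, and each $Q_j$ has area at least $\pi\varepsilon^2/(8m^2)$.

Require exactly one AP $z_j$ in each $Q_j$ with $j\ge1$, no further AP in $B(v,5r)$, and a fence of scale $r$ about $v$. This has probability at least

$$c\,e^{-25\pi m}\left(\frac{\pi\varepsilon^2}{8m^2}\right)^{m-1}. \tag{6}$$

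We check that $\Gamma_j\cap\{s\le y\le2r\}\subset V_{z_j}$. A point of this wedge differs in angle from $z_j$ by at most $\pi/(2m)$, and from any other $z_i$ by at least $3\pi/(2m)$. If both APs had radius $s$, the squared distance to $z_i$ would exceed that to $z_j$ by at least

$$2ys\left(\cos\frac\pi{2m}-\cos\frac{3\pi}{2m}\right)\ge\frac{8ys}{m^2}.$$

Restoring the true radii changes each squared distance by at most $2ys/m^2$, so the inclusion holds.

In each of the $m$ cells, require UE 1 to lie in $\Gamma_j\cap\{r\le y\le(1+\varepsilon)r\}$ and all other UEs to lie in $\Gamma_j\cap\{s\le y\le2s\}$. Both regions have area at least $\varepsilon^2$. The cell areas sum to at most $36\pi m$, so their product is at most $(36\pi)^m$. The requirement therefore has conditional probability at least $(\varepsilon^2/(36\pi))^{Km}$. Together with (6), the configuration has probability at least $e^{-Cm}m^{-2m}$.

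Each UE 1 has link length at least $(1-\varepsilon)r$ and is within $(1+2\varepsilon)r$ of all $m$ APs. The other UEs are within $3\varepsilon r$ of all of them. By (2), these cells form an $a_\varepsilon^{m-1}$-deadlock, where

$$a_\varepsilon=\frac1K\left[\frac1{1+\theta\left(\frac{1-\varepsilon}{1+2\varepsilon}\right)^\alpha}+\frac{K-1}{1+\theta\left(\frac{1-\varepsilon}{3\varepsilon}\right)^\alpha}\right].$$

Take the least $m\ge3$ with $a_\varepsilon^{m-1}\le1/(2tm)$. Then $m\sim\Lambda/\log(1/a_\varepsilon)$, and Lemma 2(a) yields $\bar F(t)\ge\exp(-(2+o(1))m\log\Lambda)$. Since $a_\varepsilon\to1/(K(1+\theta))$ as $\varepsilon\downarrow0$, the theorem follows.

### D. Proof of Theorem 2

*Lower bound.* Define $\varepsilon\le1/4$ by $(2\varepsilon)^\alpha=\theta/(4t)$. Require a fence of scale 1 about $o$ and exactly one further AP $y$ in $B(o,5)$, with $|y|\le\varepsilon$. This has probability $c\varepsilon^2$. Both cells have area at most $36\pi$. Each contains the half-disc of radius $3/2$ about its AP that faces away from the other AP.

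With conditional probability at least $c\varepsilon^4$, we thus have $r_{o,1},r_{y,2}\ge1$ and $r_{o,2},r_{y,1}\le\varepsilon$. Both $p_{o,1}(\{o,y\})$ and $p_{y,2}(\{o,y\})$ are then at most $(2\varepsilon)^\alpha/\theta=1/(4t)$. Lemma 2(a) gives $\bar F(t)\ge c\varepsilon^6\ge c_0(\theta/t)^{6/\alpha}$, with absolute constants.

*Upper bound.* Now put $m=\lceil\Lambda/\sqrt{\log\Lambda}\rceil$. Then $\Lambda^{-cm}$ decays faster than any power of $t$, while

$$C^m=t^{o(1)},\qquad\sum_{n\le3m}\frac{(CR^2)^n}{n!}\le\left(\frac{eCR^2}{3m}\right)^{3m}=t^{o(1)}. \tag{7}$$

We work on the event of regular geometry, with $t$ large.

*Step 1: few APs are exceptional.* Let $\delta=1/(w\Lambda)$ and $n_0=\lceil\sqrt\Lambda\rceil$. For $r\in\{\delta,2\delta,4\delta,\dots\}$ with $r\le R$, group the APs of $W$ with reach in $[r,2r)$ according to the squares of a grid of side $r$. Call an AP of $W$ *exceptional* if (i) another AP is within distance $\delta$, or (ii) its group has at least $n_0$ members.

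For (i), condition on the number of APs in $B(o,w+1)$, and reveal them as independent uniform points. Mark a point if it falls within $\delta$ of an earlier one, which has conditional probability at most $4\delta^2$. Unmarked points are more than $\delta$ apart, so at most five lie within $\delta$ of a marked point. Thus $m$ APs of kind (i) require at least $m/6$ marks. This has probability at most $(16w^2\delta^2)^{m/6}=(16/\Lambda^2)^{m/6}$.

If there are $m$ APs of kind (ii), their groups contain $j=\lceil m/(2n_0)\rceil$ disjoint admissible sets of size $n_0$. There are at most $\Lambda^C$ choices of scale and square. By Lemma 3 and the Mecke formula, the probability is at most

$$\left[\Lambda^C(C_0R^2/n_0^3)^{n_0}\right]^j\le\Lambda^{-n_0j/3}\le\Lambda^{-m/6}.$$

We may therefore assume that at most $2m$ APs are exceptional.

*Step 2: the core contains a small deadlock.* Let $f(x,z)=\log(1+\theta(2\rho_x/|x-z|)^\alpha)$. By (1)–(3), every $x\in\mathcal C\cap W$ satisfies

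$$\sum_{z\in\mathcal C:\,0<|z-x|\le D}f(x,z)\ge(1-\eta)\Lambda-1\ge\Lambda/2. \tag{8}$$

On the other hand, every AP $z$ satisfies

$$\sum_{x\in\Phi\cap W\setminus\{z\}\text{ not exceptional}}f(x,z)\le C\sqrt\Lambda\log^2\Lambda. \tag{9}$$

To see this, fix one of the $O(\log\Lambda)$ scales. Each grid square contributes fewer than $n_0$ terms. In the nine squares around $z$, each term is $O(\log\Lambda)$ because $|x-z|>\delta$. The other squares contribute $O(n_0)$ in total because $\alpha>2$. The remaining APs have $\rho_x<\delta$ and are $\delta$-separated from each other and from $z$, so they contribute $O(1)$.

Let $n(s)=|\mathcal C\cap B(o,s)|$. Summing (8) over the non-exceptional core APs in $B(o,s)$ and applying (9) gives

$$n(s)\le2m+\Lambda^{-1/3}n(s+D),\qquad s\le w-D.$$

Since $n(w)\le4w^2$, iteration yields $n(w/2)\le3m$.

Join core APs at distance at most $D$. On $\mathcal B_t$, let $S$ be a component meeting $[0,1]^2$. As $3mD+2<w/2$, this component stays in $B(o,w/2)$ and has at most $3m$ members. By (3), each member is jammed by $S$ at level $e\cdot q$.

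For each $x\in S$, choose a UE $k(x)$ that is jammed at this level, and let $\ell_x$ be its link length. Write $\langle a\rangle=\max(1,a)$. From $1+\theta a^\alpha\le(1+\theta)\langle a\rangle^\alpha$ and (7),

$$\prod_{z\in S\setminus\{x\}}\left\langle\frac{\ell_x}{|u_{z,k(x)}-x|}\right\rangle\ge M:=t^{(1-2\eta)/\alpha},\qquad x\in S. \tag{10}$$

*Step 3: two different resources are jammed.* Let $x$ minimize $\ell_x$ over $S$, and put $k=k(x)$. By (10), some $y\in S\setminus\{x\}$ has $|u_{y,k}-x|<\ell_x$. Then (1) gives $r_{y,k}<\ell_x\le\ell_y$, so $l:=k(y)$ differs from $k$.

Choose a power of two $r$ with $r\le\ell_x<2r$. By (3), there are $O(\Lambda^2)$ possible values. Every AP of $S$ is $r$-long, and $|y-x|\le4r$ by (1). For fixed $\beta\in(1/2,1)$, applying (10) at $x$ and $y$ gives

$$Z:=\prod_{z\in S\setminus\{x\}}\left\langle\frac{2r}{|u_{z,k}-x|}\right\rangle^{3\beta}\prod_{z\in S\setminus\{y\}}\left\langle\frac R{|u_{z,l}-y|}\right\rangle^{\beta}\ge M^{4\beta}.$$

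APs outside $B(x,6R)$ contribute factors equal to one, so we discard them.

*Step 4: a moment bound.* Condition on $\Phi$. Fix $r\le R$, indices $k\ne l$, and any set $S\subset B(x,6R)$ of $r$-long APs containing $x$ and $y$, with $0<|y-x|\le4r$. The factors of $Z$ involve distinct UEs and are therefore independent.

A uniform point in an $r$-long cell has a one-dimensional projection whose density is concave on an interval of length at least $r$. That density is at most $2/r$, so the point lies in any given disc of radius $d$ with probability at most $4d/r$.

Put $\gamma=3\beta-1\in(\beta,2)$. Integrating this estimate over $d\ge|z-x|/2$, as (1) permits, gives

$$\mathbb E\left\langle\frac{2r}{|u_{z,k}-x|}\right\rangle^{3\beta}\le C\left\langle\frac r{|z-x|}\right\rangle^{\gamma}. \tag{11}$$

We also have

$$\mathbb E\left\langle\frac R{|u_{z,l}-y|}\right\rangle^\beta\le C\left(\frac R{\max(r,|z-x|)}\right)^\beta. \tag{12}$$

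For $|z-x|\le8r$, this follows from the disc estimate and $\beta<1$. Otherwise it follows from $|u_{z,l}-y|\ge|z-y|/2\ge|z-x|/4$.

For $z\ne x,y$, the product of (11) and (12) is at most $C(R/|z-x|)^\gamma$. The product of (11) at $y$ and (12) at $x$ is likewise at most $C(R/|y-x|)^\gamma$. Hence

$$\mathbb E[Z\mid\Phi]\le\prod_{z\in S\setminus\{x\}}C\left(\frac R{|z-x|}\right)^\gamma.$$

Since $\gamma<2$, each factor has integral $O(R^2)$ over $B(x,6R)$. Apply Markov's inequality and sum over $r,k,l,x,S,y$ using the Mecke formula. By (7), the configuration of Step 3 exists with probability at most

$$C\Lambda^2w^2M^{-4\beta}\sum_{n\le3m}n\frac{(CR^2)^n}{n!}=t^{-4\beta(1-2\eta)/\alpha+o(1)}.$$

Lemma 4 completes the proof upon letting $\beta\uparrow1$ and $\eta\downarrow0$.

### E. Proofs of Corollaries 1–3

*Corollary 1.* Fix $n$, let $\varepsilon<1/13$, and choose $v$ with $|v|=7\varepsilon$. Require $n$ APs in $B(v,\varepsilon)$, a twelve-point fence of scale $\varepsilon$ about $v$, no further AP in $B(o,5)$, and a fence of scale 1 about $o$. This has probability at least $c_n\varepsilon^{2n+24}$.

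The $n$ enclosed cells lie in $B(o,13\varepsilon)$. The cell $V_o$ has area at most $36\pi$ and contains a sector of radius 2 and fixed angle pointing away from $v$. Thus $r_{o,1}\ge1$ with conditional probability bounded below.

Since the $n$ cells never stop, this UE is decoded with probability at most $((13\varepsilon)^\alpha/\theta)^n$ per round. Equating this bound to $1/(2t)$ gives $\bar F(t)\ge c_n't^{-(2n+24)/(\alpha n)}$ for large $t$. Let $n\to\infty$.

*Corollary 2.* Use the two-cell construction of Appendix D with $|y|\le\varepsilon^2$. Require $r_{o,1}\le\varepsilon^2$, $r_{o,2}\ge1$, and $\varepsilon\le r_{y,k}\le2\varepsilon$ for all $k$. This has probability at least $c\varepsilon^{8+2K}$.

Under any matching, UE $(o,2)$ faces an interferer within $3\varepsilon$ of $o$. The UE of $y$ that shares a resource with $(o,1)$ faces an interferer within $2\varepsilon^2$ of $y$. While both cells are active, each of these two UEs is decoded with probability at most $(3\varepsilon)^\alpha/\theta$ per round. Equate this to $1/(4t)$ and argue as in Lemma 2(a).

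*Corollary 3.* In the lower bound of Appendix C, place all $K$ UEs of each cell in the outer region. The probability is still at least $e^{-Cm}m^{-2m}$. Put $\theta'=\theta(\frac{1-\varepsilon}{1+2\varepsilon})^\alpha$.

While all $m$ cells are active, decoding a UE requires its gain to exceed $\theta'$ times a sum of $m-1$ cross-cell gains. Given the past, the schedules, and the in-cell gains, these are independent unit exponentials. Each UE is thus decoded with probability at most $(1+\theta')^{-(m-1)}$ in such a round. The rest of that proof applies with $a_\varepsilon=1/(1+\theta')$.

For farthest first, count only decodings on subchannel 1. Each UE occupies it with probability at least $\nu/K$. Replace the uniform average in (2) by the law of its occupant, which gives weight at least $1-\nu$ to the farthest UE. Lemma 2(b) then holds with $e^{-jq\nu/K}$ in place of $e^{-jq/G}$, and Lemma 4 is unchanged. The upper bound of Appendix C applies with $1/(1-\nu)$ in place of $K$ in the definition of $g$.

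## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] H. H. Yang, Z. Liu, T. Q. S. Quek, and H. V. Poor, "Scheduling policies for federated learning in wireless networks," arXiv:1908.06287.

[3] M. Salehi and E. Hossain, "Federated learning in unreliable and resource-constrained cellular wireless networks," arXiv:2012.05137.

[4] Z. Lin, X. Li, V. K. N. Lau, Y. Gong, and K. Huang, "Deploying federated learning in large-scale cellular networks: Spatial convergence analysis," arXiv:2103.06056.

[5] F. Baccelli and B. Błaszczyszyn, "A new phase transition for local delays in MANETs," arXiv:1002.0855.

[6] M. Haenggi, "The meta distribution of the SIR in Poisson bipolar and cellular networks," arXiv:1506.01644.

[7] Y. Wang, M. Haenggi, and Z. Tan, "The meta distribution of the SIR for cellular networks with power control," arXiv:1702.01864.

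[8] Y. Zhong, W. Zhang, and M. Haenggi, "Managing interference correlation through random medium access," *IEEE Trans. Wireless Commun.*, vol. 13, 2014.

[9] Y. Zhong, T. Q. S. Quek, and X. Ge, "Heterogeneous cellular networks with spatio-temporal traffic: Delay analysis and scheduling," arXiv:1611.08067.

[10] H. H. Yang, Y. Wang, and T. Q. S. Quek, "Delay analysis of random scheduling and round robin in small cell networks," arXiv:1802.00917.

[11] A. Sankararaman and F. Baccelli, "Spatial birth-death wireless networks," arXiv:1604.07884.

[12] O. Goussevskaia, Y. A. Oswald, and R. Wattenhofer, "Complexity in geometric SINR," in *Proc. ACM MobiHoc*, 2007.

[13] T. Kesselheim and B. Vöcking, "Distributed contention resolution in wireless networks," in *Proc. DISC*, 2010.

[14] P. Valtr, "Probability that $n$ random points are in convex position," *Discrete Comput. Geom.*, vol. 13, pp. 637–643, 1995.

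[15] H. J. Hilhorst, "Asymptotic statistics of the $n$-sided planar Poisson–Voronoi cell: I. Exact results," *J. Stat. Mech.*, P09005, 2005.

[16] G. Bonnet, P. Calka, and M. Reitzner, "Cells with many facets in a Poisson hyperplane tessellation," arXiv:1608.07979.

[17] D. J. Daley and G. Last, "Descending chains, the lilypond model, and mutual-nearest-neighbour matching," *Adv. Appl. Probab.*, vol. 37, 2005.

[18] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
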